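\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[left=1in,right=1in,top=0.85in,bottom=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rootstep}{\mathrel{\xrightarrow{\epsilon}}}
\newcommand{\red}{\to^{*}}
\newcommand{\zero}{\bar 0}
\newcommand{\one}{\bar 1}
\newcommand{\e}{\mathbf e}
\newcommand{\ret}{\operatorname{ret}}
\newcommand{\call}{\operatorname{call}}
\newcommand{\test}{\operatorname{test}}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\ex}[1]{\langle #1\rangle}
\title{A normalizing one-rule counterexample\\to the Kahrs and Smith theorem for RTA-79}
\author{Claude}
\date{Autonomous unpublished manuscript}
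\begin{document}
\maketitle

\begin{abstract}
A single rewrite rule can give a term two normal forms, although the rule has no overlap over infinite terms and every term has a normal form. Rahnama used one rule to refute Lemma~64 of Kahrs and Smith, \emph{Non-$\omega$-Overlapping TRSs are UN}. The rule constructed here refutes the theorem of that title. Its left-hand side repeats one variable once, and every term has a normalizing reduction of length linear in its size. A variant with a fixed left-hand side shows that it is undecidable whether one normalizing non-$\omega$-overlapping rule is terminating and confluent or gives some term two normal forms. Two non-$\omega$-overlapping constructor rules can make all terms convertible, and they have a finite carrier no enlargement of which admits a universal proof graph. These examples are extremal among non-$\omega$-overlapping systems: one rule is always consistent, one constructor rule has unique normal forms, and normalization by innermost steps implies confluence.
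\end{abstract}

\section{The assertion and its setting}

Problem~79 of the RTA list~\cite{RTA} asks whether non-$\omega$-overlapping term rewriting systems have unique normal forms. Kahrs and Smith~\cite{KS} published a positive answer. Rahnama~\cite{Rahnama} showed that their Lemma~64 fails for the rule $d(x)\to x$, which leaves the theorem without a proof. That rule is terminating and confluent, and its defective proof graph can be mended on the same carrier. The example thus leaves open how much can go wrong with one rule, how well behaved that rule can be, and whether a repair is always available.

One rule suffices to refute the theorem, even under the added hypothesis that every term has a normal form (Theorem~\ref{thm:one}). No decidable condition singles out the normalizing rules for which the theorem holds (Theorem~\ref{thm:undec}). With two constructor rules, repair can fail on a carrier and on all its enlargements (Theorem~\ref{thm:two}).

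\paragraph{Rewriting.}
Terms are finite. In a rule $l\to r$, the term $l$ is not a variable and contains every variable of $r$. A system is \emph{non-$\omega$-overlapping} when no left-hand side unifies with a non-variable subterm of a left-hand side, after renaming apart and with infinite terms allowed in the unifier. The root overlap of a rule with itself is exempt. Such a system is in particular \emph{non-overlapping}, that is, it has no critical pair. In a \emph{constructor system} the symbols are divided into destructors and constructors, and a left-hand side has a destructor at its root and nowhere else.

A system is \emph{normalizing} when every term reduces to some normal form. It has \emph{unique normal forms} (UN) when convertible normal forms are equal, and it is \emph{consistent} when distinct variables are not convertible. A step is \emph{innermost} when the arguments of its redex are normal. We use two known criteria.
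\begin{itemize}
\item[(G)] A non-overlapping system in which every term reaches a normal form by innermost steps is terminating and confluent (Gramlich~\cite{Gramlich}).
\item[(C)] A system has UN if it has no critical pair even after all variable occurrences in its left-hand sides are made distinct (Chew~\cite{Chew}; see de Vrijer~\cite{deVrijer} for a proof).
\end{itemize}

\paragraph{Carriers and proof graphs.}
The following notions of~\cite{KS}, in the form given in~\cite{Rahnama}, are needed only in Section~\ref{sec:repair}. A \emph{carrier} is a finite set $U$ of terms closed under subterms; variables in $U$ are treated as nullary constructors. For a relation $X$ on $U$, the relation $\overline X$ links members of $U$ with the same destructor at the root and $X$-related arguments, and $\widehat X$ does so for constructors. Call $X$ \emph{signature-closed} if it contains both, and let $\CT_U(X)$ be the least signature-closed relation containing $X$. With $\rootstep$ denoting a root contraction inside $U$, the relation $\Downarrow_U$ is the least $X$ such that
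\begin{equation}\label{eq:inv}
 \mathrm{id}_U\ \cup\ X^{-1}\ \cup\ \widehat X\ \cup\ \bigl(({\rootstep}\cup\overline X)\cdot X\bigr)\ \subseteq\ X .
\end{equation}
An equivalence $\sim$ is \emph{constructor-compatible} if equivalent terms with constructors at their roots have equal roots and equivalent arguments. A signature-closed relation that relates no two distinct variables is a \emph{consistency invariant} if each constructor-compatible equivalence $\sim$ contained in it satisfies
\begin{equation}\label{eq:fork}
 ({\rootstep})^{-1}\cdot\overline{\sim}\cdot({\rootstep})\ \subseteq\ \CT_U(\sim).
\end{equation}
A \emph{proof graph} is a certain kind of forest on $U$, and it is \emph{universal} if $\Downarrow_U$ is the relation of lying in the same tree. We use only the consequence that $\Downarrow_U$ is then an equivalence.

\section{The one-rule counterexample}\label{sec:one}

The rule executes a short program, and it also has to perform the case distinctions of that program. We describe the mechanism for a general program, since Section~\ref{sec:undec} uses it again.

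\paragraph{The left-hand side.}
Take constants $0,1$, a symbol $f$ of arity four, and a symbol $p$ of arity $k+8$. Let
\[
 \tau=p(g,h,o,\ u,v,\ y,w,\ m_1,\ldots,m_k,\ \delta)
\]
be a linear term in which $\delta$ is a term without $f$ and the other arguments are variables. An instance of $\tau$ is a \emph{state}. The left-hand side is
\begin{equation}\label{eq:lhs}
 l=f\Bigl(x,\ x,\ f\bigl(f(0,1,z_1,0),\,f(0,1,z_2,1),\,z_3,\,\tau\bigr),\ z_4\Bigr),
\end{equation}
where $x,z_1,\ldots,z_4$ are new variables. The right-hand side $r$ will contain only variables of $\tau$. For a state $T=\tau\sigma$, put $Q(T)=r\sigma$.

Call a term of the form $f(0,1,\cdot,0)$ a \emph{$0$-value}, and one of the form $f(0,1,\cdot,1)$ a \emph{$1$-value}. The simplest are
\[
 \zero=f(0,1,0,0),\qquad \one=f(0,1,0,1).
\]
A term \emph{offers} $X$ if it has the form $f(s,t,\cdot,X)$ with $s$ a $0$-value and $t$ a $1$-value. Then~\eqref{eq:lhs} reads as follows: a term headed by $f$ is a redex exactly when its first two arguments are equal and its third argument offers a state $T$. Its contractum is $Q(T)$.

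\paragraph{The right-hand side.}
Let $\delta_0$ be $\delta$ with all variables replaced by $0$. Let $\e_i$ be the $k$-tuple with $\zero$ in place $i$ and $\one$ elsewhere. We use the abbreviations
\begin{gather*}
 \ex{s,t,X}=p(s,t,X,0,\ldots,0,\delta_0),\qquad \ret(X)=\ex{\zero,\one,X},\\
 \call_i(X)=f\bigl(0,0,f(m_i,\one,0,X),0\bigr).
\end{gather*}
A \emph{program} is a list of terms $b_1,\ldots,b_k$, where $b_i$ is built from the variables of $\tau$ other than $g,h,o$, the symbols other than $f$, the terms $\zero,\one$, and the operation $\call_i$. Its right-hand side is
\begin{equation}\label{eq:rhs}
\begin{gathered}
 r=f(g,h,L_0,o),\qquad L_0=f\bigl(u,v,L_1,\ex{0,1,1}\bigr),\\
 L_i=f\bigl(m_i,\one,L_{i+1},\ret^i(b_i)\bigr)\quad(1\le i\le k),\qquad L_{k+1}=0 .
\end{gathered}
\end{equation}
Each level $L_i$ is meant either to make its own offer or to pass on the offer from below. Passing it on costs one contraction and removes one $\ret$.

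We call $1,\ldots,k$ \emph{modes}, and $(m_1\sigma,\ldots,m_k\sigma)$ the \emph{mode tuple} of $\tau\sigma$. Mode $i$ is \emph{active} if $m_i\sigma$ is a $0$-value. In that case a call in $b_i\sigma$ whose argument is a state $X$ contracts to $Q(X)$. If $i$ is inactive, neither of the two occurrences of $f$ displayed in $\call_i$ heads a redex, because their third arguments offer nothing. Hence, for a normal state $\tau\sigma$,
\begin{equation}\label{eq:inactive}
 b_i\sigma\text{ is normal if $i$ is inactive or $b_i$ contains no call.}
\end{equation}

Let $J$ be $L_0$ with all variables replaced by $0$. Under this substitution no mode is active and no level offers anything, so $J$ is normal. We have $Q\ex{s,t,X}=f(s,t,J,X)$. In particular
\[
 C=Q\ex{0,1,0}=f(0,1,J,0),\qquad D=Q\ex{0,1,1}=f(0,1,J,1)
\]
are distinct ground normal forms, $C$ is a $0$-value, and $D$ is a $1$-value. Also,
\begin{equation}\label{eq:ret}
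 Q(\ret(X))=f(\zero,\one,J,X)\text{ offers $X$, and it is normal if $X$ is.}
\end{equation}

The first lemma gives the intended reductions. The second covers all normal states, including those with arbitrary terms in the mode tuple.

\begin{lemma}\label{lem:forward}
Let $T=\tau\sigma$ be a state with $g\sigma=h\sigma$.
\begin{itemize}
\item[(a)] If $u\sigma=C$ and $v\sigma=D$, then $Q(T)\to D$.
\item[(b)] If $u\sigma=v\sigma$, the mode tuple is $\e_i$, and $b_i\sigma$ is a state, then $Q(T)\red Q(b_i\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), $L_0\sigma$ offers $\ex{0,1,1}$, so the root contracts to $D$. In (b), $L_i\sigma$ offers $\ret^i(b_i\sigma)$, and each $L_j\sigma$ with $0\le j<i$ has equal first and second arguments. Contract these levels in the order $j=i-1,\ldots,0$. By~\eqref{eq:ret}, the contractum at level $j$ offers $\ret^j(b_i\sigma)$. The root then contracts to $Q(b_i\sigma)$.
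\end{proof}

\begin{lemma}\label{lem:dispatch}
Let $T=\tau\sigma$ be a normal state. For each active $i$, fix a reduction of $b_i\sigma$ to a normal form $\beta_i$. These reductions, followed by at most $k+2$ innermost steps, take $Q(T)$ either to a normal form or to $Q(\beta_j)$, where $j$ is active and $\beta_j$ is a state.
\end{lemma}

\begin{proof}
Perform the given reductions. For inactive $i$ put $\beta_i=b_i\sigma$, which is normal by~\eqref{eq:inactive}. We show for $i=k+1,\ldots,1$ that level $i$ reduces to a normal form which offers nothing, or offers $\ret^i(\beta_j)$ for an active $j$. This holds for $L_{k+1}=0$.

Once level $i+1$ has become such a normal form $s$, level $i$ is $f(m_i\sigma,\one,s,\ret^i(\beta_i))$, and its arguments are normal. If it is not a redex, it is normal. It can then offer only $\ret^i(\beta_i)$, and only when $i$ is active. If it is a redex, then $s$ offers $\ret^{i+1}(\beta_j)$ for an active $j$. By~\eqref{eq:ret}, one innermost step gives a normal form offering $\ret^i(\beta_j)$.

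In the same way, at most one innermost step turns level $0$ into a normal form which offers nothing, or $\ex{0,1,1}$, or $\beta_j$ for an active $j$. The whole term is now normal, or it is an innermost redex with contractum $D$ or $Q(\beta_j)$.
\end{proof}

\paragraph{The program.}
Take $k=4$ and $\delta=0$, and abbreviate
\begin{equation}\label{eq:bracket}
 [j;u,v;y,w]=p(0,0,0,u,v,y,w,\e_j,\delta_0),\qquad [j]=[j;0,0;0,0].
\end{equation}
With $\test(s,t)=\call_4[1;s,t;0,0]$ and $\nu=\test(\call_4[3],\call_4[2])$, the program is
\begin{equation}\label{eq:program}
\begin{aligned}
 b_1&=\ex{0,1,0},\\
 b_2&=\bigl[4;\ 0,0;\ \call_2[2],\ \call_2\ex{0,1,0}\bigr],\\
 b_3&=\bigl[4;\ 0,0;\ \call_3\ex{0,1,1},\ \call_3[3]\bigr],\\
 b_4&=\bigl[1;\ \test\bigl(\call_4[4;\nu,\nu;y,w],\,y\bigr),\ \test\bigl(w,\,\call_4\ex{0,1,1}\bigr);\ 0,0\bigr].
\end{aligned}
\end{equation}
These terms do not refer to $r$ or $Q$, so~\eqref{eq:lhs}, \eqref{eq:rhs} and~\eqref{eq:program} define a finite rule over $\{0,1,f,p\}$.

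\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth, every node/.style={font=\small}]
\node (B) at (-3,1.3) {$B$};
\node (A) at (3,1.3) {$A$};
\node (C) at (-5.6,0) {$C$};
\node (HB) at (-3,0) {$H(D,B)$};
\node (H) at (0,0) {$H(D,C)$};
\node (HA) at (3,0) {$H(A,C)$};
\node (D) at (5.6,0) {$D$};
\draw[->>] (B) -- (HB);
\draw[->>] (A) -- (HA);
\draw[->>] (HB) -- (C);
\draw[->>] (HB) -- (H);
\draw[->>] (HA) -- (H);
\draw[->>] (HA) -- (D);
\end{tikzpicture}
\caption{Reductions in the proof of Theorem~\ref{thm:one}. The terms $B=Q[3]$ and $A=Q[2]$ have a common reduct, and they also reach the distinct normal forms $C$ and $D$.}
\label{fig:peak}
\end{figure}

\begin{theorem}\label{thm:one}
The rule $l\to r$ of program~\eqref{eq:program} is non-$\omega$-overlapping, and some ground term reduces to both normal forms $C$ and $D$. There is a constant $K$ such that every term with $n$ occurrences of $f$ can be reduced to a normal form in at most $Kn$ steps.
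\end{theorem}

\begin{proof}
\smallskip\noindent\textit{Absence of overlaps.}
Three proper subterms of $l$ are headed by $f$. To unify one of them with a copy of $l$, its first two arguments must be unified. In two cases these are $0$ and $1$. In the third they are $f(0,1,z_1,0)$ and $f(0,1,z_2,1)$. Each case has a clash of $0$ with $1$, which infinite substitutions do not remove.

\smallskip\noindent\textit{The reductions of the program.}
Put
\begin{gather*}
 E(s,t)=Q[1;s,t;0,0],\qquad A=Q[2],\qquad B=Q[3],\qquad Z(s,t,y,w)=Q[4;s,t;y,w],\\
 N=E(B,A),\qquad H(y,w)=E\bigl(E(Z(N,N,y,w),y),\,E(w,D)\bigr).
\end{gather*}
A reduction of a parameter of $E$, $Z$ or $H$ is performed in every copy of that parameter. Apply Lemma~\ref{lem:forward} and contract the calls of the selected body. This gives
\begin{equation}\label{eq:laws}
\begin{aligned}
 E(s,s)&\red C, &\qquad E(C,D)&\to D,\\
 Z(s,s,y,w)&\red H(y,w), & Z(C,D,y,w)&\to D,\\
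 A&\red Z(0,0,A,C), & B&\red Z(0,0,D,B).
\end{aligned}
\end{equation}
These reductions exist with $s,y,w$ as variables, so their instances have fixed lengths. They imply
\begin{equation}\label{eq:unfold}
 A\red H(A,C),\qquad B\red H(D,B),\qquad H(y,w)\red E\bigl(E(H(y,w),y),E(w,D)\bigr).
\end{equation}

\smallskip\noindent\textit{Two normal forms.}
By~\eqref{eq:laws} and~\eqref{eq:unfold},
\begin{align*}
 H(A,C)&\red E\bigl(E(H(A,C),A),\,E(C,D)\bigr)\\
       &\red E\bigl(E(H(A,C),H(A,C)),\,D\bigr)\red E(C,D)\to D,\\[2pt]
 H(D,B)&\red E\bigl(E(H(D,B),D),\,E(B,D)\bigr)\\
       &\red E\bigl(E(H(D,B),D),\,E(H(D,B),D)\bigr)\red C.
\end{align*}
Hence $A\red D$ and $B\red C$. Applying these two reductions to the parameters of $H$ gives $A\red H(A,C)\red H(D,C)$ and $B\red H(D,B)\red H(D,C)$, as in Figure~\ref{fig:peak}. Therefore
\begin{equation}\label{eq:peak}
 N\red E\bigl(H(D,C),H(D,C)\bigr)\red C,\qquad N\red E(C,D)\to D.
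\end{equation}

\smallskip\noindent\textit{Normalization of the bodies.}
For normal $s,t$, the state $[1;s,t;0,0]$ is normal and only mode $1$ is active in it. Since $Q(b_1)=C$, Lemma~\ref{lem:dispatch} normalizes $E(s,t)$ in at most $k+2$ innermost steps.

The recursive occurrence of $Z$ in $H$ can be removed by sending its two copies of $N$ to different normal forms. By~\eqref{eq:peak} and~\eqref{eq:laws},
\begin{equation}\label{eq:escape}
 Z(N,N,y,w)\red Z(C,D,y,w)\to D.
\end{equation}
Thus, for normal $y,w$, the terms $E(Z(N,N,y,w),y)$ and $E(w,D)$ reduce to normal forms $s$ and $t$. Then $H(y,w)\red E(s,t)$, so $H(y,w)$ has a normal form too.

Now let $\tau\sigma$ be a normal state. We claim that
\begin{equation}\label{eq:claim}
 \begin{gathered}
 \text{for each active $i\le 4$, the term $b_i\sigma$ reduces to a normal state $\beta_i$}\\
 \text{such that $Q(\beta_i)$ has a normal form.}
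 \end{gathered}
\end{equation}
Contract the calls in $b_i\sigma$ from the inside out, and use $A\red D$, $B\red C$ and the preceding paragraph. The results are
\[
 \beta_1=b_1,\qquad \beta_2=\beta_3=[4;0,0;D,C],\qquad \beta_4=[1;s,t;0,0],
\]
with $s,t$ obtained as above from $y\sigma,w\sigma$. Moreover $Q(\beta_1)=C$, $Q(\beta_2)=Q(\beta_3)\red H(D,C)$ and $Q(\beta_4)=E(s,t)$. This proves~\eqref{eq:claim}. All the reductions used have lengths bounded independently of~$\sigma$.

\smallskip\noindent\textit{Normalization of all terms.}
By~\eqref{eq:claim} and Lemma~\ref{lem:dispatch}, there is a constant $K$ such that $Q(T)$ reaches a normal form in fewer than $K$ steps for every normal state $T$. Given any term, normalize its arguments by induction. The result is normal, or it is a redex with contractum $Q(T)$ for a normal state $T$. In the second case the root is $f$, and at most $K$ further steps are needed.
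\end{proof}

The failure of uniqueness is itself the means of normalization. The pair $(N,N)$ is equal, so it lets the recursion proceed in the derivation of~\eqref{eq:peak}. Once~\eqref{eq:peak} is known, the same pair stops the recursion in~\eqref{eq:escape}. Table~\ref{tab:limits} lists strengthenings of Theorem~\ref{thm:one} that are impossible.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.27\linewidth}p{0.67\linewidth}@{}}
\toprule
Added requirement & Why no single non-$\omega$-overlapping rule without UN meets it\\
\midrule
No repeated variable in $l$ & Criterion (C) applies. In~\eqref{eq:lhs}, only $x$ is repeated, and only once.\\[3pt]
A constructor rule & No proper subterm of $l$ has the root symbol of $l$, so (C) applies.\\[3pt]
Termination, or innermost normalization & Criterion (G) gives confluence.\\[3pt]
A variable as $r$ & Every step shortens the term, so (G) applies.\\[3pt]
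Inconsistency & By the previous row, $r$ is not a variable. No step then starts or ends at a variable.\\
\bottomrule
\end{tabular}
\caption{The limits of a one-rule counterexample.}
\label{tab:limits}
\end{table}

The closest earlier examples are the non-overlapping, non-confluent three-rule systems of Huet~\cite{Huet} and Klop~\cite{Klop}, both recalled in~\cite{SOO}. Huet's system lacks UN but has an $\omega$-overlap, Klop's has UN, and neither is normalizing. The recursion of $A$ through $H$ in~\eqref{eq:unfold} is Klop's device. A similar nested fixed point underlies the proof by Plotkin and Simpson, reported in~\cite{Selinger}, that a Mal'cev operator is inconsistent with the $\lambda$-calculus. Here two such fixed points, with different values, meet in $H(D,C)$.

\section{The undecidable boundary}\label{sec:undec}

We now make every entry into modes $2$, $3$ and $4$ wait for a counter machine to halt within a supplied time bound. The bound keeps the rule terminating when the machine does not halt.

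Fix a two-counter machine $M$ such that the set $W$ of numbers $a$ for which it halts from counters $(a,0)$ is $\Sigma^0_1$-complete~\cite{Minsky}. Number its instructions $5,\ldots,k$, with $5$ the initial one. We may assume that they have the four forms in Table~\ref{tab:machine} and that no run decrements a zero counter. With new symbols $\mathsf q,\mathsf s,\mathsf{cell}$ and new variables, take
\[
 \delta=\mathsf q\bigl(n,\ \mathsf s(n'),\ d_2,d_3,d_4,\ \gamma_1,\gamma_2\bigr),\qquad
 \gamma_j=\mathsf{cell}(c_j,c_j',c_j'').
\]
The arguments of $\mathsf q$ hold the time bound, the remaining time, the mode to be entered, and the counters. A counter value is written as
\[
 \underline 0=\mathsf{cell}(\zero,\one,0),\qquad \underline{a+1}=\mathsf{cell}(\one,\zero,\underline a).
\]
For $5\le i\le k$, let
\[
 b_i=p\bigl(0,0,0,\ 0,0,\ y,w,\ \mu,\ \mathsf q(n,n',d_2,d_3,d_4,\gamma_1',\gamma_2')\bigr),
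\]
where Table~\ref{tab:machine} gives $\mu$, and $\gamma_j'=\gamma_j$ unless the table says otherwise.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.37\linewidth}p{0.35\linewidth}p{0.2\linewidth}@{}}
\toprule
Instruction $i$ & Mode tuple $\mu$ & Counter\\
\midrule
Increment counter $j$, go to $i'$ & $\e_{i'}$ & $\gamma_j'=\mathsf{cell}(\one,\zero,\gamma_j)$\\[3pt]
Decrement counter $j$, go to $i'$ & $\e_{i'}$ & $\gamma_j'=c_j''$\\[3pt]
Go to $i'$ if counter $j$ is zero, and otherwise to $i''\ne i'$ & $c_j$ in place $i'$, $c_j'$ in place $i''$, and $\one$ elsewhere & \\[3pt]
Halt & $(\one,d_2,d_3,d_4,\one,\ldots,\one)$ & \\
\bottomrule
\end{tabular}
\caption{The bodies of the machine modes. None of them contains a call.}
\label{tab:machine}
\end{table}

Given an input $a$, keep~\eqref{eq:bracket} for $j=1$, and for $j\in\{2,3,4\}$ redefine
\begin{equation}\label{eq:entry}
 [j;u,v;y,w]=p\bigl(0,0,0,u,v,y,w,\ \e_5,\ \mathsf q(n,\mathsf s(n),\e_j',\underline a,\underline 0)\bigr),
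\end{equation}
where $\e_j'$ consists of entries $2,3,4$ of $\e_j$. Define $b_1,\ldots,b_4$ by~\eqref{eq:program} with this meaning of the brackets, and let $r_a$ be the right-hand side~\eqref{eq:rhs} of $b_1,\ldots,b_k$. The left-hand side~\eqref{eq:lhs} does not depend on $a$; call it $l_M$.

\begin{theorem}\label{thm:undec}
Every rule $l_M\to r_a$ is non-$\omega$-overlapping and normalizing. If $a\notin W$, it is terminating and confluent. If $a\in W$, some ground term reduces to two distinct normal forms. Hence UN and confluence are $\Pi^0_1$-complete on this computable family of single rules.
\end{theorem}

\begin{proof}
Since $\delta$ contains no $f$, the absence of overlaps is proved as before.

\smallskip\noindent\textit{The bounded run.}
Fix a normal form $\mathsf s^\lambda(n_0)$, where $n_0$ is not headed by $\mathsf s$, and substitute it for $n$ in~\eqref{eq:entry}. Call this bound \emph{long} if one of the first $\lambda$ instructions executed by $M$ on input $a$ is a halt, and \emph{short} otherwise.

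Start from $T_0=[j;s,t;y,w]$ with $j\in\{2,3,4\}$. As long as $T_\kappa$ is a state $\tau\sigma$ with mode tuple $\e_i$ for some $i\ge5$, put $T_{\kappa+1}=b_i\sigma$. By Table~\ref{tab:machine}, $T_\kappa$ records the configuration of $M$ after $\kappa$ instructions, except that a halt sets the mode tuple to $\e_j$. The bound and the entries $y,w$ never change, and the entries $u,v$ are $0$ for $\kappa\ge1$. The remaining time in $T_\kappa$ is $\mathsf s^{\lambda+1-\kappa}(n_0)$, so $T_\kappa$ is a state exactly when $\kappa\le\lambda$. Thus the sequence is finite. For a long bound it ends in a state with mode tuple $\e_j$. For a short bound it ends in a term that is not a state.

\smallskip\noindent\textit{Long bounds.}
Define $E,A,B,Z,N,H$ as in the proof of Theorem~\ref{thm:one}, using a fixed long bound. If $s=t$, Lemma~\ref{lem:forward}(b) takes $Q(T_0)$ along the bounded run and then into the body $b_j$, with the same bound and the same $y,w$. Lemma~\ref{lem:forward}(a) applies to $T_0$ directly, and mode $1$ is unchanged. Hence all six reductions~\eqref{eq:laws} hold.

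The proofs of~\eqref{eq:peak} and~\eqref{eq:claim} used only these reductions, the contraction of calls, and Lemma~\ref{lem:dispatch}. So $N$ reduces to both $C$ and $D$, and~\eqref{eq:claim} holds for every normal state $\tau\sigma$ in which $n\sigma$ is long. If $a\in W$, then $\mathsf s^\lambda(0)$ is long for large $\lambda$, and the resulting term $N$ is ground.

\smallskip\noindent\textit{Short bounds.}
Let the bound be short and $s,t,y,w$ normal. Every state $T_\kappa$ of the bounded run is normal and has exactly one active mode, whose body has no call. By Lemma~\ref{lem:dispatch}, innermost steps take $Q(T_\kappa)$ to a normal form, or to $Q(T_{\kappa+1})$ with $T_{\kappa+1}$ a state. The last term of the run is not a state. Hence $Q[j;s,t;y,w]$ normalizes by innermost steps for $j\in\{2,3,4\}$. It does so for $j=1$ by Lemma~\ref{lem:dispatch}, as before.

Let $\tau\sigma$ be a normal state with $n\sigma$ short, and let $i\le4$ be active. Treat the calls in $b_i\sigma$ from the inside out. When its turn comes, a call is an innermost redex whose contractum is $C$, $D$, or a term $Q[j;s,t;y,w]$ of the kind just normalized. So $b_i\sigma$ reduces to a normal state $\beta_i$, and $Q(\beta_i)$ is again of one of these forms. Thus~\eqref{eq:claim} holds in this case too, with innermost steps throughout.

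\smallskip\noindent\textit{Arbitrary states and terms.}
We show that $Q(\tau\sigma)$ has a normal form for every normal state $\tau\sigma$, by induction on the size of $n'\sigma$. The state need not record a configuration of $M$. Apply Lemma~\ref{lem:dispatch}, taking $\beta_i$ from~\eqref{eq:claim} for active $i\le4$ and $\beta_i=b_i\sigma$ for $i\ge5$. We reach a normal form or a term $Q(\beta_j)$. If $j\le4$, then~\eqref{eq:claim} finishes the reduction. If $j\ge5$, then $\beta_j$ is a normal state $\tau\sigma'$ with $\mathsf s(n'\sigma')=n'\sigma$, and the induction hypothesis applies. Normalization of all terms follows by induction on terms, as in Theorem~\ref{thm:one}.

If $a\notin W$, every bound is short, so every step used is innermost. Criterion~(G) then gives termination and confluence.
\end{proof}

Any amended form of the Kahrs and Smith theorem with a decidable hypothesis must therefore exclude some terminating and confluent rule $l_M\to r_a$. This remains so for a recursively enumerable hypothesis, because the complement of $W$ is not recursively enumerable.

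Simulation of machines by one rule goes back to Dauchet~\cite{Dauchet}, who proved termination undecidable for a left-linear non-overlapping rule. Geser, Middeldorp, Ohlebusch and Zantema~\cite{GMOZ} obtained relative undecidability for the termination hierarchy of single rules. Dauchet's rules are orthogonal and hence always confluent. The entry for Problem~21 in~\cite{RTA} also asks about deciding confluence of one rule. Theorem~\ref{thm:undec} shows that this is impossible even when the rule is normalizing and has no critical pair over infinite terms.

\section{No repair on any larger carrier}\label{sec:repair}

Proof graphs are defined for constructor systems. By Table~\ref{tab:limits}, a constructor counterexample needs two rules, and so does an inconsistent one. Both bounds are attained at once. With $\tau$, $r$ and $N$ as in Theorem~\ref{thm:one}, let $f$ be the only destructor and take
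\begin{equation}\label{eq:two}
 R'=\{\,f(0,1,z,o)\to o,\qquad f(x,x,\tau,z)\to r\,\}.
\end{equation}

\begin{theorem}\label{thm:two}
The constructor system $R'$ is non-$\omega$-overlapping, and any two terms are reducts of a common term. There is a carrier $U_0$ such that, on every carrier $U\supseteq U_0$, the relation $\Downarrow_U$ is a consistency invariant and no proof graph is universal.
\end{theorem}

\begin{proof}
\smallskip\noindent\textit{Inconsistency.}
An overlap of the two rules would require $0=x=1$, and $f$ occurs in no proper subterm of a left-hand side. Three applications of the first rule take the term $l$ of~\eqref{eq:lhs} to $f(x,x,\tau,z_4)$, so $R'$ simulates every step of $l\to r$. By~\eqref{eq:peak},
\begin{equation}\label{eq:zeroone}
 N\red C\to0,\qquad N\red D\to1 .
\end{equation}
For any $s,t$, the term $f(N,N,\ex{0,1,s},t)$ contracts to $f(0,1,J,s)$ and then to $s$. It also reduces to $f(0,1,\ex{0,1,s},t)$ and then to $t$.

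\smallskip\noindent\textit{The consistency-invariant premise.}
On any carrier $U$, formula~\eqref{eq:inv} shows that $\Downarrow_U$ is signature-closed and contains the root contractions. The relation consisting of all pairs except those of two distinct nullary constructors satisfies~\eqref{eq:inv}. So $\Downarrow_U$ relates neither distinct variables nor $0$ and $1$.

Consider a pair on the left of~\eqref{eq:fork}. If its two contractions used different rules, we would have $0\sim s\sim1$ for some $s$, against constructor compatibility. They therefore use the same rule. Decomposing its constructor patterns shows that the two matching substitutions agree up to $\sim$. The contracta are then related by $\CT_U(\sim)$.

\smallskip\noindent\textit{Non-universality.}
Let $U_0$ consist of all subterms of the terms in the two reductions~\eqref{eq:zeroone}, and let $U\supseteq U_0$. A signature-closed equivalence on $U$ that contains the root contractions contains every rewrite step between members of $U$, by induction on the depth of the redex. It therefore relates $0$ and $1$. Hence $\Downarrow_U$ is not an equivalence, and no proof graph on $U$ is universal.
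\end{proof}

In~\cite{Rahnama}, a better choice of target restores universality. For $R'$ no choice of targets, edges or additional nodes does so. The existence of a universal proof graph under the consistency-invariant premise, which is the purpose of Lemma~65 of~\cite{KS}, therefore fails. Kahrs~\cite{KahrsIWC} later proposed a different invariant. The last part of the proof applies to every signature-closed replacement for $\Downarrow_U$ that contains the root contractions and separates $0$ from $1$.

Sakai, Ogawa and Oyamaguchi~\cite{SOO} quote an unpublished claim that non-$\omega$-overlapping systems are non-$E$-overlapping. This also fails for $R'$, since a redex $f(N,N,\ex{0,1,s},t)$ of the second rule reduces below the root to a redex of the first. Their confluence results concern weakly shallow systems, and the rules constructed here are not weakly shallow.

\end{document}
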